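\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}

\title{\bf The Exact Worst-Case Message Rate for Passivation and $L_2$-Stability of Output Feedback Passive Plants with Bounded High-Frequency Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passivity indices are used to tune event-triggered networked control systems, on the premise that a more passive plant needs fewer messages. We turn this premise into an exact law. We consider control-affine nonlinear plants of any order, without feedthrough, that have input passivity index $0$, output passivity index $\rho$ and high-frequency gain at most $b$. We impose a regularity condition that holds whenever the storage function is radially unbounded. The network has no delays or losses, communication schemes are deterministic, and the input amplitude is not limited. We prove that the infimal average number of messages per unit time needed to guarantee the $L_2$-gain $\gamma$ on this class is
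\[
2b\,\max\{0,\ 1/\gamma-\rho\}.
\]
Above this rate, one Zeno-free pulse scheme, which uses no model and no Lipschitz constant, passivates every plant of the class and achieves the gain. Below it, the class contains a plant on which every causal scheme fails, even one that knows the model and sends messages of unlimited length. For $\rho<0$ we also show that no finite rate stabilizes the whole class if sampling is periodic or self-triggered, if one dwell time is imposed on all plants, or if the input passivity index is allowed to be negative.
\end{abstract}

\section{Introduction}

In a networked control system (NCS), sensors and actuators exchange messages over a shared channel, so the number of messages that a loop consumes is a design constraint \cite{hespanha}. Event-triggered control lowers this number by letting the measured signal decide when to transmit \cite{astrom,tabuada}. In large cyber-physical systems, accurate models of the components are seldom available. Dissipativity theory \cite{willems,hill} suits this situation, since it describes a nonlinear component of any order by a few passivity indices.

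Rahnama, Xia and Antsaklis \cite{source}, following Yu and Antsaklis \cite{yu}, combined the two ideas. They placed relative-threshold triggers on the plant's output, on the controller's output, or on both, and gave conditions on the indices and thresholds for \emph{QSR-dissipativity} and $L_2$-stability. A sequel \cite{sequel} adds delays, quantization and dropouts, and studies inter-event times. The thesis of \cite{source} is that the passivity indices govern the communication rate, and that this trade-off can be exploited without a model. However, the conditions there restrict a threshold and not a rate. The number of messages caused by a threshold depends on how fast the output moves, and events may even accumulate \cite{borgers}. The least rate that a given level of passivity requires was left undetermined.

The sufficient rates that we know of depend on the speed of the plant. The dwell times in \cite{dolk} come from bounds on the growth of the sampling error. The loss of passivity under sampling is estimated in \cite{xu} through a gain from the input to the derivative of the output. The recent event-triggered funnel controller \cite{schaa} needs no model, but its inter-event bound involves the size of the unknown vector field. The passification-based coder of \cite{fradkov} works at sufficiently high rates. Fundamental limits are known in other settings. The data-rate theorems \cite{tatikonda,nair} count bits for a known plant. Bounds for linear plants with uncertain parameters are given in \cite{okano}, and the information carried by event times is studied in \cite{khojasteh}. Gain and transmission rate are compared for known discrete-time linear plants in \cite{antunes}. To our knowledge, no exact communication limit is available for a class of nonlinear plants described by passivity indices.

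This paper gives such a limit. Consider plants with input passivity index $0$, output passivity index $\rho$ and high-frequency gain at most $b$. The number $b$ is the inverse of the mass, inductance or capacitance seen at the port. In the setting of Sections \ref{sec:back} and \ref{sec:prob}, we show that the supremum of the closed-loop output passivity indices that can be guaranteed with $r$ messages per unit time is
\begin{equation}\label{eq:law}
\rho+\frac{r}{2b},
\end{equation}
whenever this number is positive. The network is thus worth exactly as much as a continuous damper of gain $r/(2b)$. The order, natural frequencies and Lipschitz constants of the plant do not affect the rate. The explanation is that a short pulse, applied when the output is $y$, can remove the energy $|y|^2/(2b)$ from any plant of the class, while on a suitable plant one message cannot remove more.

Several ingredients of our scheme are known. Event-based impulse control appears in \cite{astrom}, and energy removal by resets or short switchings in \cite{bupp,richard}. Spikes proportional to the output are studied for linear plants in \cite{lorden}. Our threshold is related to zooming quantizers \cite{brockett}, dynamic triggers \cite{girard} and thresholds that regulate an average update rate \cite{zhu}. Monitoring the exchanged energy is the idea of the passivity observer \cite{hannaford}, and shortening a time scale until it fits an unknown plant is the idea of adaptive sampling \cite{ilchmann}. The lower bound uses Smale's horseshoe \cite{smale} and a homogeneous form of Huber's function \cite{huber}. Our contributions are the law \eqref{eq:law}, the energy accounting that attains it without a model, and the plant that shows it cannot be improved.

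Section \ref{sec:back} defines the class of plants, and Section \ref{sec:prob} defines communication schemes and their rates. Section \ref{sec:main} proves sufficiency and necessity, and then treats finite alphabets, fixed pulse widths and interconnections. Section \ref{sec:con} discusses the scope of the results.

\section{Mathematical Background}\label{sec:back}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_T$ for the norm of $L_2[0,T]$, and $\|\cdot\|$ for the norm of $L_2=L_2[0,\infty)$. The space of locally square integrable signals is $L_{2e}$, and $\ln^+=\max\{0,\ln\}$. The plant is
\begin{equation}\label{eq:plant}
G_p:\qquad \dot x=f(x)+g(x)u_p,\qquad y=h(x),
\end{equation}
with $x\in\R^n$ and $u_p,y\in\R^m$. The maps $f,g$ are locally Lipschitz and $h$ is $C^1$. The dimension $m$ is fixed and $n$ is arbitrary. Along solutions,
\begin{equation}\label{eq:ydot}
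\dot y=a(x)+B(x)u_p,\qquad a=\frac{\partial h}{\partial x}f,\quad B=\frac{\partial h}{\partial x}g .
\end{equation}
We call $B$ the \emph{high-frequency gain}.

\begin{definition}[\cite{willems,hill,source}]
A system with input $u_p$ and output $y$ is QSR-dissipative if it has a storage function $V\ge0$ with $\dot V\le y^TQy+2u_p^TSy+u_p^TRu_p$ along all solutions. It is input feed-forward output feedback passive with indices $\nu,\rho$, written IF-OFP$(\nu,\rho)$, if
\begin{equation}\label{eq:ifofp}
\dot V\le u_p^Ty-\nu|u_p|^2-\rho|y|^2 .
\end{equation}
\end{definition}

A negative index is a shortage of passivity, and a plant with $\rho<0$ may be unstable. Since \eqref{eq:plant} has no feedthrough, only $\nu\le0$ can occur.

\begin{definition}
For $\nu\le0$, $\rho\in\R$ and $b>0$, the class $\PP(\nu,\rho,b)$ consists of the plants \eqref{eq:plant} such that
\begin{itemize}
\item[(P1)] inequality \eqref{eq:ifofp} holds with a $C^1$ function $V\ge0$;
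\item[(P2)] $|B(x)|\le b$ for all $x$;
\item[(P3)] solutions exist for all $t\ge0$ when $u_p\in L_{2e}$, and $h$ and $a$ are bounded on each sublevel set of $V$.
\end{itemize}
We write $\PP(\rho,b)=\PP(0,\rho,b)$ for the output feedback passive case.
\end{definition}

The bounds in (P3) are not known to the designer and are not uniform over the class. In the usual situation (P3) is automatic.

\begin{lemma}\label{lem:proper}
If (P1) and (P2) hold with $\nu=0$ and $V$ is radially unbounded, then $|h|^2\le2bV$ and (P3) holds.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:ifofp} is affine in $u_p$, so $\frac{\partial V}{\partial x}g=h^T$. Fix $x_0$, put $y_0=h(x_0)$, and follow $\dot x=-g(x)y_0/b$ from $x_0$. By (P2), $y_0^Th(x(t))\ge(1-t)|y_0|^2$, and hence $\dot V\le-(1-t)|y_0|^2/b$. The solution stays in a compact sublevel set up to $t=1$, and integration gives $0\le V(x_0)-|y_0|^2/(2b)$. Along \eqref{eq:plant} we now have $\dot V\le\frac12|u_p|^2+b(1+2|\rho|)V$, which excludes finite escape. Finally, $h$ and $a$ are continuous and the sublevel sets are compact.
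\end{proof}

\section{Problem Statement}\label{sec:prob}

The plant's input is $u_p=w+u$, where $w\in L_{2e}$ is a disturbance and $u$ is produced by an actuator. A sensor observes $y$ continuously and sends messages to the actuator, which has no other information. Messages arrive without delay or loss, as in \cite{source}. A \emph{history} is a finite list $\mathcal H=((t_1,\omega_1),\dots,(t_k,\omega_k))$ of times $0\le t_1<\dots<t_k$ and contents $\omega_i$ from an arbitrary set. We put $t_0=0$.

\begin{definition}\label{def:scheme}
A scheme consists of two deterministic rules.
\begin{itemize}
\item The actuator rule assigns to each history $\mathcal H$ an input $u_{\mathcal H}\in L_{2e}$, which is applied from $t_k$ until the next message.
\item The sensor rule assigns to $\mathcal H$ and a continuous signal $y$ the next time $t_{k+1}$, possibly infinite, and its content $\omega_{k+1}$. It is causal: if $t_{k+1}<\infty$, every signal that agrees with $y$ on $[0,t_{k+1}]$ gives the same time and content.
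\end{itemize}
The scheme is self-triggered if $t_{k+1}$ is determined by $\mathcal H$ and the restriction of $y$ to $[0,t_k]$.
\end{definition}

Periodic sampling is self-triggered. The three architectures of \cite{source}, without the controller-side disturbance, are schemes whenever their event times are well defined and causal. To see this, select one triggered link, include everything upstream of it in the sensor rule, and include everything downstream in the actuator rule. Definition \ref{def:scheme} also allows observers, predictors, arbitrary hold waveforms, and information coded in timing or in silence.

A scheme, a plant, an initial state $x_0$ and a disturbance determine a \emph{run}. Given the first $k$ messages, one continues the input by $u_{\mathcal H}$, applies the sensor rule to the resulting output, and keeps the solution up to $t_{k+1}$. The run is defined on $[0,t_\infty)$, where $t_\infty=\sup_kt_k$, and it is \emph{Zeno-free} if $t_\infty=\infty$. We let $N(T)$ be the number of messages in $[0,T]$.

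\begin{lemma}\label{lem:causal}
Let a run have control $u$ and output $y$ on $[0,T]$, where $T<t_\infty$. Suppose that a second plant, with its own initial state and disturbance, responds to this $u$ with the same $y$ on $[0,T]$. Then its run under the same scheme has the same messages, control and output on $[0,T]$.
\end{lemma}

\begin{proof}
Suppose that the first $k$ messages agree, and let $t_{k+1}$ and $t'_{k+1}$ be the next times in the two runs. The two signals given to the sensor rule agree up to $\min\{T,t_{k+1}\}$. If $t_{k+1}\le T$, causality gives the same next message. If $t_{k+1}>T$, then $t'_{k+1}>T$ too, since otherwise causality would give $t_{k+1}=t'_{k+1}\le T$. The claim follows by induction.
\end{proof}

\begin{definition}
A scheme stabilizes $G_p$ at rate $r$ if, for $w=0$ and every $x_0$, the run is Zeno-free, $y\in L_2$, and
\begin{equation}\label{eq:rate}
\limsup_{T\to\infty}N(T)/T\le r .
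\end{equation}
It achieves the gain $\gamma>0$ at rate $r$ if for every $x_0$ there is a constant $M(x_0)$ such that, for every $w\in L_2$, the run is Zeno-free, \eqref{eq:rate} holds, and $\|y\|\le\gamma\|w\|+M(x_0)$.
\end{definition}

We ask for the least rate at which a given gain can be guaranteed from passivity information. The indices alone cannot fix a rate: multiplying $f$ and $g$ by a positive constant, and dividing $V$ by it, changes the time scale and preserves \eqref{eq:ifofp}. At least one more number is needed, and we show that $b$ is enough. By Theorems \ref{thm:suff} and \ref{thm:nec} below, the infimal rate for the class $\PP(\rho,b)$ is
\begin{equation}\label{eq:rstar}
r^*=2b\max\{0,\ 1/\gamma-\rho\}.
\end{equation}
The value is the same whether one scheme must serve the whole class or each plant may have a scheme designed from its exact model.

\section{Main Results}\label{sec:main}

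\subsection{\emph{QSR-dissipativity} and Passivity Analysis -- Sufficiency of the Rate}

Fix $b,r>0$ and $0<\kappa<r/(2b)$. Choose $\eta>0$ so small that $2b\kappa\eta<r\ln(1+\eta)$, and put
\[
\sigma=r\ln(1+\eta),\quad c=\frac\kappa\sigma,\quad
\epsilon=\frac13\Big(\frac1{2b}-c\eta\Big)>0,\quad
\tau_0=\frac{\epsilon}{8\kappa},\quad
C_0=\frac1{4\epsilon b^2}+\frac\epsilon4 .
\]
The next two lemmas concern any absolutely continuous signal $y$ that satisfies
\begin{equation}\label{eq:signal}
\dot y=B(t)u+d,\qquad |B(t)|\le b,\qquad d\ \text{square integrable},
\end{equation}
on the interval under consideration. For a plant, $d=a(x)+B(x)w$ by \eqref{eq:ydot}.

\subsubsection{Passivity Indices of a Pulse Rule}

The rule $\Pi(\tau,\lambda_*)$ has a pulse width $\tau>0$ and a threshold $\lambda$. The threshold starts at $\lambda_*>0$ and obeys $\dot\lambda=-\sigma\lambda$ between its jumps. Whenever no pulse is running and
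\[
|y(t)|^2\ge\lambda(t),
\]
the sensor sends $v=y(t)$ and replaces $\lambda$ by $\lambda+\eta|v|^2$. The actuator then applies the pulse $u=-v/(b\tau)$ on $[t,t+\tau)$. Outside the pulses, $u=0$.

\begin{lemma}\label{lem:pulse}
Let $0<\tau\le\tau_0$, and let $\Pi(\tau,\lambda_*)$ start at time $t_*$. Suppose that \eqref{eq:signal} holds and $|y|\le Y$ on $[t_*,T]$. Then
\begin{equation}\label{eq:pulseenergy}
\int_{t_*}^T\big(u^Ty+\kappa|y|^2+\epsilon b^2\tau|u|^2\big)dt\le c\lambda_*+C_0\tau\int_{t_*}^T|d|^2dt ,
\end{equation}
and the number of pulses that start in $[t_*,T]$ is at most
\begin{equation}\label{eq:pulsecount}
1+r(T-t_*)+\frac{\ln^+(Y^2/\lambda_*)}{\ln(1+\eta)} .
\end{equation}
\end{lemma}

\begin{proof}
Each jump multiplies $\lambda$ by at least $1+\eta$. Just before the $k$th pulse we therefore have
\[
Y^2\ge\lambda\ge\lambda_*(1+\eta)^{k-1}e^{-\sigma(T-t_*)},
\]
which gives \eqref{eq:pulsecount}.

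Consider a pulse with value $v_k$ that starts at $t_k$. Let $I_k=[t_k,t_k+\vartheta_k\tau]$ be its part inside $[t_*,T]$. We call it \emph{finished} if $\vartheta_k=1$, so only the last pulse can be unfinished. Put $D_k=\int_{I_k}|d|\,dt$ and note that $D_k^2\le\tau\int_{I_k}|d|^2dt$. For $0\le s\le\vartheta_k$, integration of \eqref{eq:signal} gives
\[
v_k^Ty(t_k+s\tau)\ge(1-s)|v_k|^2-|v_k|D_k,\qquad |y(t_k+s\tau)|\le2|v_k|+D_k .
\]
Using $\vartheta_k-\vartheta_k^2/2\ge\vartheta_k/2$, Young's inequality and $8\kappa\tau\le\epsilon$, we obtain
\begin{align}
\int_{I_k}u^Ty\,dt&=-\frac1b\int_0^{\vartheta_k}v_k^Ty(t_k+s\tau)\,ds
\le\vartheta_k\Big(-\frac{|v_k|^2}{2b}+\epsilon|v_k|^2+\frac{D_k^2}{4\epsilon b^2}\Big),\label{eq:p1}\\
\kappa\int_{I_k}|y|^2dt&\le\kappa\vartheta_k\tau\big(8|v_k|^2+2D_k^2\big)\le\vartheta_k\Big(\epsilon|v_k|^2+\frac\epsilon4D_k^2\Big),\label{eq:p2}\\
\epsilon b^2\tau\int_{I_k}|u|^2dt&=\vartheta_k\epsilon|v_k|^2 .\label{eq:p3}
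\end{align}
Since $3\epsilon-1/(2b)=-c\eta$, the contribution of $I_k$ to the left side of \eqref{eq:pulseenergy} is at most
\begin{equation}\label{eq:p4}
-\vartheta_kc\eta|v_k|^2+C_0\tau\int_{I_k}|d|^2dt .
\end{equation}

Let $T'$ be the starting time of the unfinished pulse if there is one, and let $T'=T$ otherwise. All times outside the pulses lie in $[t_*,T']$, and at those times $u=0$ and $|y|^2<\lambda$. Integrating the equation of $\lambda$, with its jumps, shows that their contribution is at most
\[
\kappa\int_{t_*}^{T'}\lambda\,dt=c\int_{t_*}^{T'}\sigma\lambda\,dt\le c\lambda_*+c\eta\sum_{k\text{ finished}}|v_k|^2 .
\]
Adding \eqref{eq:p4} over all pulses cancels the last sum and proves \eqref{eq:pulseenergy}.
\end{proof}

Up to the right side of \eqref{eq:pulseenergy}, the map $y\mapsto-u$ is thus a controller with passivity indices $\nu_c=\kappa$ and $\rho_c=\epsilon b^2\tau$. The speed of the plant enters only through $d$. It can be offset by a smaller width $\tau$, and $\tau$ does not appear in \eqref{eq:pulsecount}.

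\subsubsection{Tuning the Pulse Width without a Model}

Fix any $\beta>0$. In the scheme $\Sigma$, the sensor computes
\begin{equation}\label{eq:Vc}
V_c(t)=\beta-\int_0^t\big(u^Ty+\kappa|y|^2\big)ds ,
\end{equation}
which it can do because $u$ is determined by its own messages. The scheme works in stages $j=0,1,2,\dots$, and stage $0$ starts at time $0$. Stage $j$ starts a new copy of $\Pi(\tau_j,\lambda_j)$ with
\[
\tau_j=4^{-j}\tau_0,\qquad\lambda_j=2^{-j-2}\beta/c ,
\]
and ends at the first time at which $V_c=2^{-j-1}\beta$. The sensor then sends a \emph{restart}, which stops any running pulse and starts stage $j+1$ at both ends of the link.

A restart takes priority over a pulse of the old stage. If the new stage fires at once, the restart and the pulse travel in one message. Every stage has positive length because $V_c$ is continuous, so $\Sigma$ is a scheme in the sense of Definition \ref{def:scheme}. Its control signal is piecewise constant.

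\begin{lemma}\label{lem:stages}
Let $\Sigma$ operate on $[0,T]$ with $T<t_\infty$, and suppose that \eqref{eq:signal} holds and $|y|\le Y$ there. Then $V_c>0$ on $[0,T]$ and
\begin{equation}\label{eq:count}
N(T)\le rT+C_1\ln^2\big(e+Y^2+\|d\|_T^2\big),
\end{equation}
where $C_1$ depends only on $b,r,\kappa,\eta,\beta$.
\end{lemma}

\begin{proof}
During stage $j$ we have $V_c\ge2^{-j-1}\beta>0$. Suppose that exactly $J$ stages have ended by time $T$. Over stage $j<J$, the function $V_c$ drops by $2^{-j-1}\beta$, so \eqref{eq:pulseenergy} gives
\begin{equation}\label{eq:stage}
2^{-j-1}\beta\le2^{-j-2}\beta+C_04^{-j}\tau_0\int_{\text{stage }j}|d|^2dt .
\end{equation}
The integral is therefore at least $2^j\beta/(4C_0\tau_0)$. Summing over $j<J$ yields
\[
2^J\le1+4C_0\tau_0\|d\|_T^2/\beta .
\]
Now apply \eqref{eq:pulsecount} to each of the stages $0,\dots,J$ and add the restarts:
\[
N(T)\le rT+(J+1)\Big(2+\frac{\ln^+(2^{J+2}cY^2/\beta)}{\ln(1+\eta)}\Big).
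\]
The last two inequalities imply \eqref{eq:count}.
\end{proof}

\subsubsection{\emph{QSR-dissipativity} and $L_2$-Stability from $w\to y$}

\begin{theorem}\label{thm:suff}
Let $0<\kappa<r/(2b)$ and $\beta>0$. For every $\rho>-\kappa$, every plant in $\PP(\rho,b)$, every $x_0$ and every $w\in L_{2e}$, the run of $\Sigma$ has the following properties.
\begin{itemize}
\item[(i)] It is Zeno-free.
\item[(ii)] The function $W=V+V_c\ge0$ satisfies
\begin{equation}\label{eq:closed}
\dot W\le w^Ty-(\rho+\kappa)|y|^2 .
\end{equation}
Thus the loop is QSR-dissipative with $Q=-(\rho+\kappa)I$, $S=\frac12I$, $R=0$, and
\begin{equation}\label{eq:gain}
\|y\|_T\le\frac{\|w\|_T}{\rho+\kappa}+\sqrt{\frac{V(x_0)+\beta}{\rho+\kappa}}\qquad\text{for all }T.
\end{equation}
\item[(iii)] If $w\in L_2$, then $V$ is bounded along the run and $N(T)\le rT+O(\ln^2T)$ as $T\to\infty$. The same count holds if $w$ is bounded and $V$ is bounded along the run.
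\end{itemize}
In particular, for $\gamma>0$ and $r>2b\max\{0,1/\gamma-\rho\}$, one scheme achieves the gain $\gamma$ at rate $r$ on every plant of $\PP(\rho,b)$. For $r>2b\max\{0,-\rho\}$, one scheme stabilizes all of them at rate $r$.
\end{theorem}

\begin{proof}
Adding the derivative of \eqref{eq:Vc} to \eqref{eq:ifofp}, with $\nu=0$ and $u_p=w+u$, gives \eqref{eq:closed} almost everywhere on $[0,t_\infty)$. Since $V_c>0$, completing the square gives
\begin{equation}\label{eq:Vbound}
V(x(T))\le V(x_0)+\beta+\frac{\|w\|_T^2}{4(\rho+\kappa)},\qquad T<t_\infty .
\end{equation}
Suppose that $t_\infty<\infty$. By \eqref{eq:Vbound} and (P3), $y$ and $a(x)$ are bounded on $[0,t_\infty)$, so $d=a(x)+B(x)w$ is square integrable there. Lemma \ref{lem:stages} then bounds $N(T)$ uniformly in $T<t_\infty$. This contradicts the accumulation of messages at $t_\infty$ and proves (i).

Integration of \eqref{eq:closed} gives $(\rho+\kappa)\|y\|_T^2\le\|w\|_T\|y\|_T+V(x_0)+\beta$, and \eqref{eq:gain} follows. For $w\in L_2$, \eqref{eq:Vbound} shows that $V$ is bounded. In both cases of (iii), $y$ is then bounded and $\|d\|_T^2=O(T)$, so \eqref{eq:count} gives the count.

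For the last two statements, choose $\kappa$ strictly between $\max\{0,1/\gamma-\rho\}$ and $r/(2b)$, or strictly between $\max\{0,-\rho\}$ and $r/(2b)$, respectively.
\end{proof}

\subsubsection{Examples}

\begin{example}
The unstable plant of \cite[Example 4]{source} is
\[
\dot x_1=-3x_1^3+x_1x_2,\qquad\dot x_2=0.2x_2+2u_p,\qquad y=x_2 .
\]
For $V=x_2^2/4$ we have $\dot V=u_py+0.1y^2$, $a=0.2x_2$ and $B=2$. There is no finite escape, so the plant lies in $\PP(-0.1,2)$. Any rate above $0.4$ makes the loop output strictly passive, and any rate above $0.4+4/\gamma$ achieves the gain $\gamma$.
\end{example}

\begin{example}
Consider a mechanical structure with any number of degrees of freedom,
\[
\dot x_1=x_2,\qquad M\dot x_2=-\nabla U(x_1)+F(x)+Eu_p,\qquad y=E^Tx_2 .
\]
Here $M$ is constant and positive definite, $U\ge0$ is $C^2$ and radially unbounded, and $F$ is locally Lipschitz with $x_2^TF(x)\le\mu|y|^2$ for some $\mu>0$. With the total energy as storage, Lemma \ref{lem:proper} places the plant in $\PP(-\mu,|E^TM^{-1}E|)$. Any rate above $2\mu|E^TM^{-1}E|$ is therefore sufficient, however stiff $U$ is. For instance, at any rate above $2\mu$, one scheme passivates all the Van der Pol oscillators $\ddot x_1-\mu(1-x_1^2)\dot x_1+\Omega^2x_1=u_p$, $\Omega>0$. For large $\Omega$, its long-run average is far below one message per natural period.
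\end{example}

\subsection{Lower Bounds for Arbitrary Schemes -- Necessity of the Rate}

We construct a plant with $m=1$. For $m>1$, add inputs that act on nothing and outputs that vanish; the arguments are unchanged.

The plant has a port $p$, a buffer $q$ and a reservoir $z$, and it works in short time slots of four phases. First the buffer takes a small portion of energy from the reservoir, with a sign that the past output does not reveal. Next the portion moves to the port. While it stays there, the shortage of passivity generates energy for the reservoir. Finally the portion is returned. We will see that a message lets the controller remove essentially one portion, and that without a message the reservoir grows for at least one of the two signs.

\subsubsection{Construction of the Plant}

The parameters are $\mu,b>0$, a slot length $\Delta>0$, numbers $\chi\in(0,1)$, $K\ge1$ and $\alpha>0$, and a finite set of angles $\Theta=-\Theta\subset[-\pi/4,\pi/4]$. Choose four disjoint closed subintervals of $(0,\Delta)$, called phases 1 to 4 from left to right. Choose smooth functions $\varphi_i\ge0$, supported in phase $i$, such that
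\[
\int\varphi_1=1,\qquad\int\varphi_2=\frac\pi2,\qquad\int\varphi_3=\chi\Delta,\qquad\int\varphi_4=K,\qquad\varphi_3\le1 .
\]
This is possible if phase 3 is longer than $\chi\Delta$. The next lemma provides one autonomous system that generates every sequence of angles.

\begin{lemma}\label{lem:sched}
There are a smooth vector field $Z$ on $\R^8$ with $\zeta^TZ(\zeta)=0$, and bounded smooth functions $\Phi_1,\dots,\Phi_4$ with $0\le\Phi_3\le1$ and $\Phi_4\ge0$, with the following property. For every sequence $(\theta_k)_{k\ge0}$ in $\Theta$, some solution of $\dot\zeta=Z(\zeta)$ with $|\zeta(0)|=1$ satisfies
\[
\Phi_1(\zeta(k\Delta+t))=\theta_k\varphi_1(t),\qquad\Phi_i(\zeta(k\Delta+t))=\varphi_i(t)\quad(i=2,3,4)
\]
for all $k\ge0$ and $t\in[0,\Delta]$.
\end{lemma}

\begin{proof}
Smale's horseshoe \cite{smale} is a smooth diffeomorphism of the sphere $S^2$ with a compact invariant set on which it is topologically conjugate to the full shift on two symbols. Reading the symbols in blocks, we obtain an iterate $\Psi$ and disjoint compact sets $E_\theta\subset S^2$, $\theta\in\Theta$, such that for every sequence $(\theta_k)$ some point $P$ satisfies $\Psi^k(P)\in E_{\theta_k}$ for all $k\ge0$. Let $\psi$ be a smooth function on $S^2$ that equals $\theta$ on $E_\theta$.

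Let $\mathcal M$ be the compact three-manifold obtained from $S^2\times[0,\Delta]$ by identifying $(P,\Delta)$ with $(\Psi(P),0)$. It carries the vector field $\partial/\partial t$. The functions $\psi(P)\varphi_1(t)$ and $\varphi_i(t)$ are smooth on $\mathcal M$, because they vanish near $t=0$ and $t=\Delta$. Along the orbit of $(P,0)$ they take the required values.

By Whitney's theorem, $\mathcal M$ embeds in $\R^7$, and hence in the unit sphere of $\R^8$. Extend the vector field and the four functions to $\R^8$ by composing with the retraction of a tubular neighborhood and multiplying by a cutoff with values in $[0,1]$. This preserves the stated bounds. If $\tilde Z$ is the extended field, then $Z=|\zeta|^2\tilde Z-(\zeta^T\tilde Z)\zeta$ agrees with it on $\mathcal M$ and satisfies $\zeta^TZ=0$.
\end{proof}

For $(z,p)\in\R^2$ define
\[
H(z,p)=\max_{|s|\le1}\,(2sp-s^2z).
\]
This is a maximum of linear functions with bounded coefficients, so it is jointly convex, Lipschitz and positively homogeneous. It is also even in $p$. Moreover,
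\begin{equation}\label{eq:H}
H\ge0,\qquad H\ge2|p|-z,\qquad zH\le p^2,\qquad H=\frac{p^2}z\ \text{ if }z>0\text{ and }|p|\le z .
\end{equation}
The first two bounds follow by taking $s=0$ and $s=\pm1$. The third is trivial for $z<0$ and follows from $2spz-s^2z^2\le p^2$ for $z\ge0$. Taking $s=p/z$ then gives the last identity.

The plant $G^\star$ has state $x=(\xi,\zeta)\in\R^{11}$, where $\xi=(p,q,z)$, and equations
\begin{equation}\label{eq:Gstar}
\begin{aligned}
\dot p&=-\alpha p+\Phi_2q-\Phi_4p+\sqrt b\,u_p,\\
\dot q&=-\alpha q+\Phi_1z-\Phi_2p-\Phi_4q,\\
\dot z&=-\alpha z-\Phi_1q+(\mu b\Phi_3+\Phi_4)H(z,p)+\Phi_4H(z,q),\\
\dot\zeta&=Z(\zeta),\qquad\qquad y=\sqrt b\,p ,
\end{aligned}
\end{equation}
with $\Phi_i=\Phi_i(\zeta)$. It is time-invariant and locally Lipschitz. It has $B=b$, and $|a(x)|\le C|\xi|$ for some constant $C$. For $V=|x|^2/2$, the bound $zH\le p^2$ in \eqref{eq:H}, used for both $p$ and $q$, gives
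\begin{equation}\label{eq:Gdiss}
\dot V\le u_py+\mu y^2-\alpha|\xi|^2 .
\end{equation}
By Lemma \ref{lem:proper}, $G^\star\in\PP(-\mu,b)$. Note that the continuous feedback $u_p=-\mu y$ makes $\xi$ decay exponentially. The same bound on $H$ gives
\[
\frac12\frac d{dt}(q^2+z^2)\le-\alpha q^2-\Phi_2pq+(\mu b+\Phi_4)p^2\le\Big(\frac{\Phi_2^2}{4\alpha}+\mu b+\Phi_4\Big)p^2 .
\]
Hence, for every input,
\begin{equation}\label{eq:zbounded}
y\in L_2\quad\Longrightarrow\quad z\text{ is bounded}.
\end{equation}

\subsubsection{Energy Balance over One Slot}

Put $A=2\mu b\chi\Delta$ and $\delta_K=\frac{1+K}{2(e^K-1)}<1$. Call $\xi$ \emph{admissible} if $z>0$ and $|q|\le\delta_Kz$; the value of $p$ is not restricted. For $0\le\theta\le\pi/4$ define
\[
L(\theta)=2\alpha\Delta-2\ln(\cos\theta-\delta_K\sin\theta),\qquad
\Gamma(\theta)=\ln\big(1+(A-e^{-2K})\sin^2\theta\big)-2\alpha\Delta .
\]

\begin{lemma}\label{lem:slot}
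Let $\zeta$ be a solution from Lemma \ref{lem:sched}, and let $\xi$ be admissible at the start of a slot $[k\Delta,(k+1)\Delta]$. Let $\theta\in\Theta$, $\theta\ge0$.
\begin{itemize}
\item[(a)] For $\theta_k=\pm\theta$ and every input, $\xi$ is admissible at the end of the slot, and the increment of $\ln z^2$ over the slot is at least $-L(\theta)$.
\item[(b)] If the same input is applied from the same $\xi$ for $\theta_k=\theta$ and for $\theta_k=-\theta$, then in at least one of the two cases the increment of $\ln z^2$ is at least $\Gamma(\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Shift the slot to $[0,\Delta]$. By homogeneity, $e^{\alpha t}\xi$ solves the first three equations of \eqref{eq:Gstar} with $\alpha=0$ and input $e^{\alpha t}u_p$. This scaling preserves admissibility and accounts for the terms $2\alpha\Delta$ in $L$ and $\Gamma$. We may therefore take $\alpha=0$. Let $(p_0,q_0,z_0)$ be the initial value.

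(a) Phase 1 rotates $(q,z)$, independently of the input, to
\begin{equation}\label{eq:rot}
q=q_0\cos\theta\pm z_0\sin\theta,\qquad z=z_0\cos\theta\mp q_0\sin\theta .
\end{equation}
After phase 1 we have $\dot z\ge0$, so $z(\Delta)\ge z_0(\cos\theta-\delta_K\sin\theta)>0$. This is the bound on the increment.

From the start of phase 4 on, $\dot q=-\varphi_4q$. Hence $\int\varphi_4|q|\,dt=(e^K-1)|q(\Delta)|$. In phase 4, \eqref{eq:H} and the monotonicity of $z$ give $\dot z\ge\varphi_4\,(2|q|-z(\Delta))$. Since $z>0$ at the start of that phase, integration yields
\[
z(\Delta)\ge2(e^K-1)|q(\Delta)|-Kz(\Delta),
\]
that is, $|q(\Delta)|\le\delta_Kz(\Delta)$.

(b) Mark the two solutions by $\pm$, and put
\[
\bar z=\tfrac12(z^++z^-),\qquad\tilde p=\tfrac12(p^+-p^-),\qquad\tilde q=\tfrac12(q^+-q^-).
\]
The common input cancels from the equation of $\tilde p$. By \eqref{eq:rot}, after phase 1 we have $\bar z=z_0\cos\theta$ and $(\tilde p,\tilde q)=(0,z_0\sin\theta)$. Phase 2 rotates $(\tilde p,\tilde q)$ to $(z_0\sin\theta,0)$. From then on,
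\[
\tilde p(t)=z_0\sin\theta\,\exp\Big(-\int_0^t\varphi_4\Big),\qquad0\le\tilde p\le z_0\cos\theta\le\bar z .
\]
Evenness and convexity of $H$, together with \eqref{eq:H}, give
\[
\frac{H(z^+,p^+)+H(z^-,p^-)}2=\frac{H(z^+,p^+)+H(z^-,-p^-)}2\ge H(\bar z,\tilde p)=\frac{\tilde p^2}{\bar z}.
\]
Average the two equations for $z$ and drop the nonnegative terms $H(z^\pm,q^\pm)$. After phase 2 this gives $\frac d{dt}\bar z^2\ge2(\mu b\varphi_3+\varphi_4)\tilde p^2$. Therefore
\[
\bar z(\Delta)^2\ge z_0^2\cos^2\theta+z_0^2\sin^2\theta\,\big(A+1-e^{-2K}\big)=z_0^2\big(1+(A-e^{-2K})\sin^2\theta\big).
\]
One of the two numbers $z^\pm(\Delta)$ is at least $\bar z(\Delta)$, which proves (b).
\end{proof}

\subsubsection{The Minimum Rate for Stability and for a Given $L_2$-Gain}

\begin{theorem}\label{thm:nec}
Let $b>0$, $\rho\in\R$ and $r\ge0$.
\begin{itemize}
\item[(i)] If $r<-2b\rho$, there is a plant in $\PP(\rho,b)$ that no scheme stabilizes at rate $r$.
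\item[(ii)] If $\gamma>0$ and $r<2b(1/\gamma-\rho)$, there is a plant in $\PP(\rho,b)$ on which no scheme achieves the gain $\gamma$ at rate $r$.
\end{itemize}
In both cases the plant has order $11$ and storage function $|x|^2/2$, and it does not depend on the scheme.
\end{theorem}

\begin{proof}
(i) Take $\mu=-\rho$ and $\Theta=\{\theta,-\theta\}$. Since $r<2\mu b$, we can choose $\chi$ close to $1$ and $\Delta$ small so that
\[
\frac{A}{\Delta(1+A)}=\frac{2\mu b\chi}{1+2\mu b\chi\Delta}>r .
\]
As $K\to\infty$ and $\alpha\to0$, we have $\Gamma(\theta)\to\ln(1+A\sin^2\theta)$ and $L(\theta)\to-\ln\cos^2\theta$. The ratio of these two limits tends to $A$ as $\theta\to0$. We can therefore fix $\theta>0$, and then $K$ and $\alpha$, so that $\Gamma=\Gamma(\theta)$ and $L=L(\theta)$ satisfy
\begin{equation}\label{eq:choice}
\Gamma>0,\qquad\frac{\Gamma}{\Delta(\Gamma+L)}>r .
\end{equation}
This fixes the plant $G^\star$.

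Suppose that a scheme stabilizes $G^\star$ at rate $r$. Take $w=0$ and $\xi(0)=(0,0,1)$, which is admissible. For each sequence of angles, take $\zeta(0)$ from Lemma \ref{lem:sched}. All these runs are Zeno-free. The response of $\xi$ on $[0,k\Delta]$ to a given input depends only on $\theta_0,\dots,\theta_{k-1}$. By Lemma \ref{lem:causal}, the messages, the control and $\xi$ on $[0,k\Delta]$ depend only on these angles as well. We may thus choose the angles one at a time, as follows.
\begin{itemize}
\item If one of the choices $\theta_k=\pm\theta$ produces a message in $(k\Delta,(k+1)\Delta]$, make that choice. By Lemma \ref{lem:slot}(a), $\ln z^2$ decreases by at most $L$.
\item If neither does, the actuator applies the same input during the slot in both cases. By Lemma \ref{lem:slot}(b), one of the choices increases $\ln z^2$ by at least $\Gamma$. Make that choice.
\end{itemize}
Admissibility is preserved at every step. The resulting infinite sequence defines one initial state of $G^\star$. In its run, at most $N(k\Delta)$ of the first $k$ slots are of the first kind, so
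\begin{equation}\label{eq:growth}
\ln z(k\Delta)^2\ge\Gamma k-(\Gamma+L)N(k\Delta)\qquad\text{for all }k .
\end{equation}
By \eqref{eq:rate} and \eqref{eq:choice}, the right side tends to infinity. Since $y\in L_2$, this contradicts \eqref{eq:zbounded}.

(ii) Choose $\ell\in(0,1/\gamma)$ with $r<2b(\ell-\rho)$, and put $\mu=\ell-\rho>0$. Let $G^\star\in\PP(-\mu,b)$ be the plant given by (i) for the rate $r$. Let $G_p$ be obtained by replacing $u_p$ with $u_p-\ell y$ in \eqref{eq:Gstar}. By \eqref{eq:Gdiss} and Lemma \ref{lem:proper}, $G_p\in\PP(\rho,b)$.

Suppose that a scheme achieves the gain $\gamma$ at rate $r$ on $G_p$. Apply it to $G^\star$, with no disturbance and any $x_0$, and let $y$ be the output on $[0,t_\infty)$. For $T<t_\infty$, give $G_p$ the disturbance that equals $\ell y$ on $[0,T]$ and zero afterwards. By Lemma \ref{lem:causal}, the run of $G_p$ from $x_0$ agrees with that of $G^\star$ on $[0,T]$. Hence
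\[
\|y\|_T\le\gamma\ell\|y\|_T+M(x_0).
\]
Since $\gamma\ell<1$, the signal $y$ is square integrable on $[0,t_\infty)$.

Let now $w=\ell y$ on $[0,t_\infty)$ and $w=0$ afterwards. Then $w\in L_2$, and the run of $G_p$ with this disturbance has the same messages as the run of $G^\star$ on $[0,t_\infty)$. The former is Zeno-free and satisfies \eqref{eq:rate}, so the same is true of the latter. The scheme therefore stabilizes $G^\star$ at rate $r$, which contradicts (i).
\end{proof}

Theorems \ref{thm:suff} and \ref{thm:nec} prove \eqref{eq:rstar}. They also prove \eqref{eq:law}, because a closed loop with output passivity index $\rho'>0$ has gain $1/\rho'$, as in \eqref{eq:gain}. When both the plant's and the controller's outputs are triggered, the lower bound applies to each of the two links separately.

\subsubsection{Cases in Which No Finite Rate Is Sufficient}

For $\rho<0$, letting $b\to\infty$ in Theorem \ref{thm:nec} shows that (P2) cannot be dropped. The next result shows that we also need $\nu=0$, event-triggering, and the freedom to send messages in bursts.

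\begin{theorem}\label{thm:none}
Let $\rho<0$, $b>0$ and $r\ge0$.
\begin{itemize}
\item[(i)] For every $\nu<0$, there is a plant in $\PP(\nu,\rho,b)$ that no scheme stabilizes at rate $r$.
\item[(ii)] There is a plant in $\PP(\rho,b)$ that no self-triggered scheme stabilizes at rate $r$.
\item[(iii)] For every $\tau>0$, there is a plant in $\PP(\rho,b)$ that is not stabilized, at any rate, by any scheme whose messages are always at least $\tau$ apart.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\mu=-\rho$.

(i) Choose $b'$ with $2\mu b'>r$, and let $G^\star\in\PP(\rho,b')$ be the plant of Theorem \ref{thm:nec}(i). Drive it by the state $v$ of the filter $\tau_f\dot v=u_p-v$. The cascade has high-frequency gain zero and no finite escape. The quadratic form
\[
\tilde V=V+\tau_fvy+\tfrac12|\nu|\tau_fv^2
\]
is positive definite when $\tau_fb'<|\nu|$. By \eqref{eq:Gdiss} and $\dot y=a+b'v$,
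\[
\dot{\tilde V}\le u_py+\mu y^2-\alpha|\xi|^2+\tau_fv(a+b'v)+|\nu|\,v(u_p-v).
\]
We have $v(u_p-v)\le\frac12(u_p^2-v^2)$. Since $|a|\le C|\xi|$, we also have $\tau_fv(a+b'v)\le\alpha|\xi|^2+\frac12|\nu|v^2$ when $\tau_f$ is small. The cascade then lies in $\PP(\nu,\rho,b)$. If a scheme stabilized it at rate $r$, we could include the filter, with $v(0)=0$, in the actuator rule. This would stabilize $G^\star$ at rate $r$, which is impossible.

(ii) Take $\Theta=\{0,\pm\pi/4\}$, $\chi=1/2$, $\Delta$ with $r\Delta<1$, and $K$ with $e^{-2K}<A$. For small $\alpha$, \eqref{eq:choice} holds with $\Gamma=\Gamma(\pi/4)$ and $L=L(0)=2\alpha\Delta$. For a self-triggered scheme, the time of the first message after $k\Delta$ is determined by the run on $[0,k\Delta]$. If it lies in $(k\Delta,(k+1)\Delta]$, choose $\theta_k=0$. Otherwise choose $\theta_k=\pm\pi/4$ by Lemma \ref{lem:slot}(b). Then \eqref{eq:growth} holds and gives the same contradiction as before.

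(iii) Take $\Delta=\tau/2$, $\chi=1/2$, $K$ with $e^{-2K}<A$, and $\Theta=\{\pm\theta,\pm\pi/4\}$. Choose $\theta>0$ small, and then $\alpha$ small, so that $\Gamma(\theta)>0$ and $\Gamma(\pi/4)>L(\theta)$. If $(k\Delta,(k+1)\Delta]$ contains a message, then $((k+1)\Delta,(k+2)\Delta]$ contains none, whatever its angle is. In that slot choose $\pm\pi/4$ by Lemma \ref{lem:slot}(b). In all other slots choose $\pm\theta$ as in the proof of Theorem \ref{thm:nec}. A slot with a message and its successor together increase $\ln z^2$ by at least $\Gamma(\pi/4)-L(\theta)>0$. Every remaining slot increases it by at least $\Gamma(\theta)>0$. So $z$ is unbounded, and $y\notin L_2$ by \eqref{eq:zbounded}.
\end{proof}

The obstruction in (i) is caused by the network. If $\nu\rho<1/4$, substituting the continuous feedback $u_p=-y/(2|\nu|)$ into \eqref{eq:ifofp} gives $y\in L_2$ for every plant of $\PP(\nu,\rho,b)$.

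\subsection{Implementation and Interconnection at the Same Rate}

\subsubsection{Messages from a Finite Alphabet}

\begin{theorem}\label{thm:sign}
Let $m=1$. In $\Sigma$, replace the pulse value $v=y$ by $v=\sqrt\lambda\,\operatorname{sgn}y$, with $\lambda$ taken just before its jump. Then each message need only contain a sign, a restart, or both, and Theorem \ref{thm:suff} remains true.
\end{theorem}

\begin{proof}
Each jump now multiplies $\lambda$ by exactly $1+\eta$, so the actuator can compute $\lambda$, and hence $|v|$, from the history. Since $v_ky(t_k)\ge v_k^2$, the proof of Lemma \ref{lem:pulse} is unchanged except for \eqref{eq:p2}, which we replace by $\kappa\int_{I_k}y^2dt\le\kappa\tau Y^2$. The right side of \eqref{eq:stage} therefore gains the term $\kappa4^{-j}\tau_0Y^2n_j$, where $n_j$ is the number of pulses in stage $j$.

Put $X=e+T+Y^2+\|d\|_T^2$, and let $C$ denote constants that depend only on the design parameters. By \eqref{eq:pulsecount}, $n_j\le C(1+j)X$. A stage $j$ that ends by time $T$ thus satisfies $2^j\le C(1+j)X^2$, which gives $J\le C\ln X$. As in Lemma \ref{lem:stages}, it follows that $N(T)\le rT+C\ln^2X$. This bound can replace \eqref{eq:count} in the proof of Theorem \ref{thm:suff}.
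\end{proof}

\subsubsection{A Fixed Pulse Width and a Minimum Inter-Event Time}

The scheme $\Sigma$ may keep shortening its pulses. If the plant has some internal dissipation, one width is enough, and the control energy is finite as well.

\begin{theorem}\label{thm:fixed}
Let $0<\kappa<r/(2b)$ and $\rho+\kappa>0$. Suppose that the storage function of a plant in $\PP(\rho,b)$ satisfies
\begin{equation}\label{eq:strict}
\dot V\le u_p^Ty-\rho|y|^2-\alpha_0|a(x)|^2
\end{equation}
for some $\alpha_0>0$. Apply $\Pi(\tau,\lambda_*)$, without restarts, with $0<\tau\le\min\{\tau_0,\alpha_0/(2C_0)\}$. For every $x_0$ and $w\in L_{2e}$, messages are at least $\tau$ apart and
\[
V(x(T))\le V(x_0)+c\lambda_*+\int_0^T\big(w^Ty+2C_0b^2\tau|w|^2-(\rho+\kappa)|y|^2-\epsilon b^2\tau|u|^2\big)dt .
\]
The loop is finite-gain $L_2$-stable, with a bias, from $w$ to $(y,u)$. For $w\in L_2$, $N(T)\le rT+O(1)$.
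\end{theorem}

\begin{proof}
Pulses do not overlap, so messages are at least $\tau$ apart. Add \eqref{eq:pulseenergy} to the integral of \eqref{eq:strict}, and use $|d|^2\le2|a|^2+2b^2|w|^2$ and $2C_0\tau\le\alpha_0$. This gives the inequality, and the finite gain follows by completing the square. For $w\in L_2$ the inequality bounds $V$, so $y$ is bounded by (P3), and \eqref{eq:pulsecount} gives the count.
\end{proof}

The width depends on the plant through $\alpha_0$, as Theorem \ref{thm:none}(iii) requires, but the rate does not. By \eqref{eq:Gdiss} and $|a|\le C|\xi|$, the plants of Theorem \ref{thm:nec} satisfy \eqref{eq:strict}. The lower bound therefore also holds among the plants that satisfy \eqref{eq:strict} for some $\alpha_0>0$.

\subsubsection{Interconnections of Many Plants}

\begin{theorem}\label{thm:net}
Let finitely many plants $G_i\in\PP(\rho_i,b_i)$ have radially unbounded storage functions $V_i$. Couple them physically by $u_{p,i}=w_i+u_i-\phi_i(y)$, where $y$ is the stacked output, $\phi$ is locally Lipschitz and $y^T\phi(y)\ge0$. Let node $i$ run its own copy of $\Sigma$ on $y_i$, with $\max\{0,-\rho_i\}<\kappa_i<r_i/(2b_i)$. Then, for $w\in L_{2e}$, the solution exists for all time, every node is Zeno-free, and
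\[
\frac d{dt}\sum_i(V_i+V_{c,i})\le w^Ty-\sum_i(\rho_i+\kappa_i)|y_i|^2 .
\]
For $w\in L_2$, node $i$ sends at most $r_iT+O(\ln^2T)$ messages in $[0,T]$.
\end{theorem}

\begin{proof}
Let $[0,t^*)$ be the maximal interval on which the solution exists and messages do not accumulate. Summing \eqref{eq:closed} over the nodes, with $w_i-\phi_i(y)$ in place of $w$, gives the inequality on $[0,t^*)$. If $t^*<\infty$, the whole state is bounded there, as in \eqref{eq:Vbound}. Each $y_i$ satisfies \eqref{eq:signal} with $d_i=a_i+B_i(w_i-\phi_i(y))$, which is then square integrable on $[0,t^*)$. By Lemma \ref{lem:stages}, each node sends finitely many messages before $t^*$. The solution can therefore be continued, so $t^*=\infty$. For $w\in L_2$ the state is bounded for all time and $\|d_i\|_T^2=O(T)$, so \eqref{eq:count} gives the count.
\end{proof}

In particular, any total rate above $2\sum_ib_i\max\{0,-\rho_i\}$ passivates the interconnection, whatever the topology and strength of the coupling $\phi$.

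\section{Conclusion}\label{sec:con}

We have determined the trade-off between passivity and communication, proposed in \cite{source}, for the class $\PP(\rho,b)$ of output feedback passive plants with bounded high-frequency gain. Raising the output passivity index to a positive value costs $2b$ messages per unit time for each unit gained. A scheme that uses no model approaches this cost, and exact knowledge of the model does not lower it in the worst case. The quantity that passivity controls is the average rate: when $\rho<0$, no sampling period and no dwell time serves the whole class.

The result is a worst-case statement, and a particular plant may need fewer messages. The plants in our lower bound are locally Lipschitz but not smooth, and we make no claim of necessity for smooth or linear subclasses. The scheme uses pulses whose amplitude is not uniformly bounded over the class, and it assumes that messages arrive at once. We have not treated the critical rate $r=r^*$ or randomized schemes. A natural next step is to find how the law changes under network delay and actuator saturation, for plants with a known bound on their speed.

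\begin{thebibliography}{99}

\bibitem{hespanha} J.~P. Hespanha, P.~Naghshtabrizi and Y.~Xu, ``A survey of recent results in networked control systems,'' \emph{Proc. IEEE}, vol.~95, 2007.

\bibitem{astrom} K.~J. {\AA}str\"om and B.~Bernhardsson, ``Comparison of periodic and event based sampling for first-order stochastic systems,'' in \emph{Proc. IFAC World Congress}, 1999.

\bibitem{tabuada} P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.

\bibitem{willems} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, 1972.

\bibitem{hill} D.~Hill and P.~Moylan, ``The stability of nonlinear dissipative systems,'' \emph{IEEE Trans. Autom. Control}, vol.~21, 1976.

\bibitem{source} A.~Rahnama, M.~Xia and P.~J. Antsaklis, ``QSR-dissipativity and passivity analysis of event-triggered networked control cyber-physical systems,'' arXiv:1607.00553, 2016.

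\bibitem{yu} H.~Yu and P.~J. Antsaklis, ``Event-triggered output feedback control for networked control systems using passivity: Achieving $L_2$ stability in the presence of communication delays and signal quantization,'' \emph{Automatica}, vol.~49, 2013.

\bibitem{sequel} A.~Rahnama, M.~Xia and P.~J. Antsaklis, ``A passivity-based design for stability and robustness in event-triggered networked control systems with communication delays, signal quantizations and packet dropouts,'' arXiv:1704.00592, 2017.

\bibitem{borgers} D.~P. Borgers and W.~P.~M.~H. Heemels, ``Event-separation properties of event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{dolk} V.~S. Dolk, D.~P. Borgers and W.~P.~M.~H. Heemels, ``Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

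\bibitem{xu} X.~Xu, N.~Ozay and V.~Gupta, ``Passivity-based analysis of sampled and quantized control implementations,'' arXiv:1810.11950, 2018.

\bibitem{schaa} J.~Schaa and T.~Berger, ``Event-triggered funnel control for output reference tracking of unknown nonlinear systems,'' arXiv:2610.22153, 2026.

\bibitem{fradkov} A.~L. Fradkov, B.~Andrievsky and R.~J. Evans, ``Controlled synchronization of one class of nonlinear systems under information constraints,'' arXiv:0712.0636, 2007.

\bibitem{tatikonda} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.

\bibitem{nair} G.~N. Nair, R.~J. Evans, I.~M.~Y. Mareels and W.~Moran, ``Topological feedback entropy and nonlinear stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.

\bibitem{okano} K.~Okano and H.~Ishii, ``Data rate limitations for stabilization of uncertain systems over lossy channels,'' arXiv:1201.1170, 2012.

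\bibitem{khojasteh} M.~J. Khojasteh, P.~Tallapragada, J.~Cort\'es and M.~Franceschetti, ``The value of timing information in event-triggered control,'' arXiv:1609.09594, 2016.

\bibitem{antunes} D.~J. Antunes and J.~P. Hespanha, ``Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate,'' arXiv:2310.17033, 2023.

\bibitem{bupp} R.~T. Bupp, D.~S. Bernstein, V.~Chellaboina and W.~M. Haddad, ``Resetting virtual absorbers for vibration control,'' \emph{J. Vibration and Control}, vol.~6, 2000.

\bibitem{richard} C.~Richard, D.~Guyomar, D.~Audigier and G.~Ching, ``Semi-passive damping using continuous switching of a piezoelectric device,'' in \emph{Proc. SPIE}, vol.~3672, 1999.

\bibitem{lorden} C.~Fernandez Lorden, E.~Petri, W.~P.~M.~H. Heemels and A.~Franci, ``Proportional neuro-impulsive control of SISO LTI systems,'' arXiv:2611.13043, 2026.

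\bibitem{brockett} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.

\bibitem{girard} A.~Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.

\bibitem{zhu} P.~Zhu, J.~Shi, C.~N. Jones and A.~A. Malikopoulos, ``Adaptive event-triggered model predictive coverage control with average update-rate regulation,'' arXiv:2610.15325, 2026.

\bibitem{hannaford} B.~Hannaford and J.-H. Ryu, ``Time-domain passivity control of haptic interfaces,'' \emph{IEEE Trans. Robot. Autom.}, vol.~18, 2002.

\bibitem{ilchmann} A.~Ilchmann and S.~Townley, ``Adaptive sampling control of high-gain stabilizable systems,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.

\bibitem{smale} S.~Smale, ``Differentiable dynamical systems,'' \emph{Bull. Amer. Math. Soc.}, vol.~73, 1967.

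\bibitem{huber} P.~J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.

\end{thebibliography}
\end{document}
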